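\documentclass{amsart}

\usepackage{hyperref}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The logarithmic term in PAC-Bayes bounds]{The optimal logarithmic term in PAC-Bayes bounds with three or more outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{PAC-Bayes bounds, multinomial sums, majority votes, maximal inequalities, secret sharing.}

\begin{abstract}
The PAC-Bayes theorem for three outcomes and $m$ examples involves the combinatorial sum $\xi_2(m)=\xi(m)+m$. We prove that the best possible constant is at least $\xi(m)$ and at most $O(\xi(m)\ln m)$. More generally, for $d+1\geq 3$ outcomes, the usual term $\frac d2\ln m$ can be lowered to $\frac{d-1}{2}\ln m+O(\ln\ln m)$, and the coefficient $\frac{d-1}{2}$ is optimal. As an application, we asymptotically halve the logarithmic term in the bound on the joint error and joint success of a majority vote.
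\end{abstract}

\maketitle

\section{PAC-Bayes bounds with several outcomes.}
\label{sec1}

PAC-Bayes theorems, which go back to McAllester \cite{MCA}, certify a randomized classifier using the sample on which it was trained. In the most familiar version (\cite{SEE}, \cite{MAU}), an example has two possible outcomes, error and success. Many applications need more. To bound the risk of a majority vote, Lacasse et al.\ \cite{LLM} draw two voters and record whether both are wrong, both are right, or they disagree. In multiclass problems, one may wish to control a whole confusion matrix \cite{ASG}.

All these situations fit the following setting. Let $\Delta_d$ be the set of probability vectors indexed by $\{0,\dots,d\}$. A \textit{learning problem with $d+1$ outcomes} consists of a probability space $(\mathcal Z,D)$ of examples, a probability space $(\mathcal H,P)$ of classifiers, and a measurable map $\ell:\mathcal H\times\mathcal Z\to\Delta_d$. When $\ell(h,z)$ is the $j$-th vertex of $\Delta_d$, we say that $h$ has outcome $j$ on $z$. The measure $P$ is the \textit{prior}, and any probability measure $Q$ on $\mathcal H$ is a \textit{posterior}. For a sample $S=(z_1,\dots,z_m)$ with law $D^m$, put
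$$R_S(Q):=\E_{h\sim Q}\,\frac1m\sum_{i=1}^m\ell(h,z_i),\qquad R_D(Q):=\E_{h\sim Q}\,\E_{z\sim D}\,\ell(h,z).$$
We write $R_D(h)$ when $Q$ is the point mass at $h$. Let $\kl(q\|p):=\sum_j q_j\ln(q_j/p_j)$, and let $\KL$ denote relative entropy on $\mathcal H$.

The PAC-Bayes theorem asserts that, with probability at least $1-\delta$,
\begin{equation}
\label{pb}
\kl\big(R_S(Q)\,\|\,R_D(Q)\big)\leq\frac1m\left[\KL(Q\|P)+\ln\frac{C}{\delta}\right]\qquad\text{for all posteriors }Q,
\end{equation}
where $C$ is the multinomial sum
$$\xi_d(m):=\sum_{\tau_0+\dots+\tau_d=m}\frac{m!}{\tau_0!\cdots\tau_d!}\prod_{j=0}^d\left(\frac{\tau_j}{m}\right)^{\tau_j}\qquad(0^0:=1).$$
See \cite{MAU} and \cite{GLL} for $\xi:=\xi_1$, \cite{LAC} and \cite{GLLMR} for $\xi_2$, and \cite{ASG} for general $d$. The identity
$$\xi_2(m)=\xi(m)+m$$
was conjectured by Lacasse \cite{LAC} and proved by Younsi; their joint paper \cite{YL} is our starting point. For fixed $d$, one has \cite{SZP}
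\begin{equation}
\label{asym}
\xi_d(m)\sim\frac{\sqrt\pi}{\Gamma(\frac{d+1}2)}\left(\frac m2\right)^{d/2}\qquad(m\to\infty).
\end{equation}

\section{The optimal constant.}

The sum $\xi_d(m)$ is the exact value of an exponential moment in the usual proof of (\ref{pb}). Evaluating it settles what that proof gives, but leaves open what the inequality itself requires.

\begin{problem}
\label{prob}
Determine the infimum $C_d(m,\delta)$ of the constants $C$ such that (\ref{pb}) holds with probability at least $1-\delta$ in every learning problem with $d+1$ outcomes.
\end{problem}

For two outcomes, Langford \cite[Problem 6.1.2]{LAN} asked whether the logarithmic term can be removed, and Foong et al.\ \cite{FBBT} studied the limits of the usual method. There are reasons to suspect that no growth in $m$ is needed. None is needed for a single classifier, whatever the number of outcomes \cite{AGR}. For two outcomes, the term $\ln m$ can also be avoided at the price of a factor larger than $1$ in front of $\KL(Q\|P)$ (see \cite{MAU}, \cite{CAT}).

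We show that with three or more outcomes a power of $m$ is unavoidable, and we find the power. Up to a logarithm, the optimal constant is the multinomial sum with one outcome fewer.

\begin{theorem}
\label{thm1}
For all $d\geq2$, $m\geq1$ and $0<\delta<1$,
$$\xi_{d-1}(m)\leq C_d(m,\delta)\leq(d+1)(14+2\ln m)\,\xi_{d-1}(m).$$
If (\ref{pb}) is required only of the posteriors with $R_S(Q)_0=0$, then the optimal constant is exactly $\xi_{d-1}(m)$.
\end{theorem}

By (\ref{asym}), for fixed $d\geq2$ and uniformly in $\delta$,
$$\ln C_d(m,\delta)=\frac{d-1}{2}\ln m+O(\ln\ln m).$$
The two terms in Lacasse's identity thus play different roles. The term $m$ can be discarded at the cost of a factor $O(\ln m)$, while the term $\xi(m)$ cannot be reduced at all.

The lower bound in Theorem \ref{thm1} uses very rare outcomes and very large values of $\KL(Q\|P)$. Our second result shows that a multiple of $\ln m$ is needed even when all outcomes are equally likely and the right-hand side of (\ref{pb}) tends to zero.

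\begin{theorem}
\label{thm2}
For every sufficiently large $m$, there is a learning problem with three outcomes in which $R_D(h)=(\frac13,\frac13,\frac13)$ for all $h$, and in which, with probability at least $1-1/m$, some posterior $Q$ satisfies $\KL(Q\|P)=O(m/\ln m)$ and
$$m\kl\big(R_S(Q)\,\|\,R_D(Q)\big)\geq\KL(Q\|P)+\frac16\ln m-4\ln\ln m.$$
\end{theorem}

For $d\geq2$, we know of no earlier upper bound on $C_d(m,\delta)$ of smaller order than $\xi_d(m)$, and of no earlier lower bound that grows with $m$ for fixed $\delta$.

The proofs borrow several ideas. The lower bound in Theorem \ref{thm1} uses additive secret sharing, in the spirit of the ad hoc protocols of Beimel, Ishai and Kushilevitz \cite{BIK}. The upper bound uses an analogue, for product spaces, of the logarithmic weak type estimate of Spector and Stockdale \cite{SS} for the Euclidean heat semigroup (since improved in \cite{WYZ}). As they do, we combine balayage with a sum over dyadic scales. We carry this out with the filling scheme \cite{ROS} and Rota's martingale representation \cite{ROT}. Theorem \ref{thm2} rests on a synchronization model, analyzed by a second moment computation as in \cite{PWBM} and by cycle counts as in \cite{MNS} and \cite{BAN}. The exponent $1/6$ was suggested by the behavior of the numerical radius of a random matrix \cite{BC}.

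\section{Proof of Theorem \ref{thm1}}

We write $[n]:=\{1,\dots,n\}$. Define the \textit{gap} of a sample by
$$G(S):=\sup_Q\Big[m\kl\big(R_S(Q)\,\|\,R_D(Q)\big)-\KL(Q\|P)\Big],$$
where $Q$ ranges over the posteriors with $\KL(Q\|P)<\infty$. Then (\ref{pb}) says that $G(S)\leq\ln(C/\delta)$.

\subsection{The lower bound.}
\label{lower}

We construct a finite learning problem in which $m$ examples together reveal how often each outcome occurs, while fewer examples reveal nothing about the outcomes.

Call $\tau=(\tau_1,\dots,\tau_d)$ a \textit{type} if its entries are non-negative integers with sum $m$, and let $\binom m\tau$ be the corresponding multinomial coefficient. Fix a rational number $\delta'=a/b$ in $(\delta,1)$, with $a,b$ positive integers. Let $\Gamma$ be the cyclic group of order $b\,m^m\xi_{d-1}(m)$, and choose disjoint subsets $\Gamma_\tau\subset\Gamma$, one for each type, with
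$$|\Gamma_\tau|=a\binom m\tau\prod_{j=1}^d\tau_j^{\tau_j}.$$
Their union has exactly $\delta'|\Gamma|$ elements.

Let $N$ be a large integer. An example is a pair $(i,x)$, where $i\in[N]$ and $x=(x_\sigma)$ is a vector of elements of $\Gamma$ indexed by the $m$-element sets $\sigma\subset[N]$ containing $i$. For each $i$ there are $V:=|\Gamma|^{\binom{N-1}{m-1}}$ such vectors. The distribution $D$ is uniform.

A classifier $h$ assigns to each $i\in[N]$ a color $c(i)\in[d]$ and a vector $y^i$ of the same form. Its outcome on $(i,x)$ is $c(i)$ if $x=y^i$, and $0$ otherwise. Under the prior, the colors are independent and uniform. Let $\tau(\sigma)$ be the type that counts the colors in $\sigma$. Given the colors, and independently for each $\sigma$, the $m$ \textit{shares} $(y^i_\sigma)_{i\in\sigma}$ are uniform subject to
$$\sum_{i\in\sigma}y^i_\sigma\in\Gamma_{\tau(\sigma)}.$$
In particular, given the colors, any $m-1$ of these shares are independent and uniform on $\Gamma$.

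Suppose that the sample has $m$ distinct indices, so that it consists of examples $(i,x^i)$ with $i$ running through an $m$-element set $\sigma$. Suppose also that $\sum_{i\in\sigma}x^i_\sigma\in\Gamma_\tau$ for some $\tau$. These conditions hold with probability at least $(1-m^2/N)\delta'$, which exceeds $\delta$ for large $N$. Let $Q$ be the prior conditioned on the event
$$A:=\{y^i=x^i\text{ for all }i\in\sigma\}.$$
For every $\sigma'\neq\sigma$, this event prescribes at most $m-1$ of the shares of $\sigma'$. Hence
$$P(A\mid c)=V^{-m}\frac{|\Gamma|}{|\Gamma_\tau|}\,\one\{\tau(\sigma)=\tau\},$$
and therefore
\begin{equation}
\label{lb1}
e^{-\KL(Q\|P)}=P(A)=(dV)^{-m}\binom m\tau\frac{|\Gamma|}{|\Gamma_\tau|}=(dV)^{-m}\,\frac{\xi_{d-1}(m)}{\delta'}\prod_{j=1}^d\left(\frac{\tau_j}{m}\right)^{-\tau_j}.
\end{equation}

Under $Q$ we have $\tau(\sigma)=\tau$, and the colors outside $\sigma$ are still uniform. Thus $R_S(Q)=(0,\tau_1/m,\dots,\tau_d/m)$, and for $j\in[d]$,
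$$R_D(Q)_j=\frac{\tau_j+(N-m)/d}{NV}\leq\frac{1+dm/N}{dV}.$$
It follows that
\begin{equation}
\label{lb2}
m\kl\big(R_S(Q)\,\|\,R_D(Q)\big)\geq\sum_{j=1}^d\tau_j\ln\frac{\tau_j}m+m\ln(dV)-\frac{dm^2}N.
\end{equation}
By (\ref{lb1}) and (\ref{lb2}), with probability greater than $\delta$,
$$G(S)\geq\ln\frac{\xi_{d-1}(m)}{\delta'}-\frac{dm^2}{N}.$$
Letting $N\to\infty$ and then $\delta'\to\delta$ gives $C_d(m,\delta)\geq\xi_{d-1}(m)$. The posteriors used here have $R_S(Q)_0=0$, so the lower bound in the last assertion of the theorem follows as well.

\subsection{Reduction to a maximal inequality.}

For an integrable function $F$ of the sample and $0\leq\rho\leq1$, let
$$T_\rho F:=\sum_{I\subset[m]}\rho^{|I|}(1-\rho)^{m-|I|}\,\E\big[F\mid z_i,\ i\in I\big],\qquad T^*F:=\sup_{0\leq\rho\leq1}T_\rho F.$$
The operator $T_\rho$ keeps each example with probability $\rho$ and resamples it otherwise. It is self-adjoint on $L^2(D^m)$, preserves positivity and expectations, and satisfies $T_\rho T_{\rho'}=T_{\rho\rho'}$.

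The idea of the upper bound is as follows. Every point of $\Delta_d$ lies on a segment joining $R_D(h)$ to the boundary, and moving along this segment amounts to applying $T_\rho$. A maximal inequality handles this direction at small cost. It then remains to pay only for the boundary, which consists of $d+1$ copies of $\Delta_{d-1}$.

\begin{lemma}
\label{lem1}
In every learning problem with $d+1\geq3$ outcomes, there is a function $F\geq0$ such that $e^{G}\leq T^*F$ almost surely and
$$\E F\leq\frac8{e^2}(d+1)\,\xi_{d-1}(m).$$
Moreover, if $G_0$ is the gap restricted to the posteriors with $R_S(Q)_0=0$, then $e^{G_0}\leq F_0$ almost surely for a function $F_0$ with $\E F_0=\xi_{d-1}(m)$.
\end{lemma}

\begin{lemma}
\label{lem2}
For every integrable $F\geq0$ and every $\lambda>0$,
$$\Pr(T^*F>\lambda)\leq e^{1/25}\,(12+\log_2m)\,\frac{\E F}{\lambda}.$$
\end{lemma}

We first deduce the theorem from these two lemmas.

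\begin{proof}[Proof of Theorem \ref{thm1}]
The lower bounds were proved in Section \ref{lower}. Since $8e^{-2}e^{1/25}<1.13$ and $1.13\,(12+\log_2m)\leq14+2\ln m$, the lemmas give
$$\Pr\left(G>\ln\frac C\delta\right)\leq\frac\delta C\,(d+1)(14+2\ln m)\,\xi_{d-1}(m).$$
This is the upper bound on $C_d(m,\delta)$. Markov's inequality for $F_0$ gives the upper bound in the last assertion.
\end{proof}

\subsection{Proof of Lemma \ref{lem1}.}

We begin with an inequality for the terms of the multinomial sum. For an integer $k\geq0$,
\begin{equation}
\label{gm}
k+\frac1e\leq\frac{(k+1)^{k+1}e^{-(k+1)}}{k^ke^{-k}}=\exp\int_0^1\ln(k+u)\,du\leq k+\frac12.
\end{equation}
Both bounds follow from Jensen's inequality, since $\ln(k+u)$ is concave in $u$ and convex in $\ln u$.

If $d\geq3$, put $\psi(k):=k^ke^{-k}$. If $d=2$, put $\psi(0):=1$ and
$$\psi(k):=\frac{\Gamma(k+\frac12)}{e\,\Gamma(\frac32)}\qquad(k\geq1),$$
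where $\Gamma$ is now Euler's function. In both cases $\psi(k+1)/\psi(k)=k+b_k$ with $b_k\geq1/e$. When $d=2$, we have $b_k=1/2$ for $k\geq1$. By (\ref{gm}) and Stirling's formula, the ratio $\psi(k)/(k^ke^{-k})$ is then non-decreasing, with initial value $1$ and limit $\sqrt8/e$.

Let $a$ be a word of length $n$ in the alphabet $\{0,\dots,d\}$, in which the letter $j$ occurs $n_j$ times. Call $a$ \textit{incomplete} if some $n_j$ vanishes. Set
$$g(a):=\frac1{n!}\prod_{j=0}^d\psi(n_j)$$
if $a$ is incomplete, and $g(a):=0$ otherwise. When $d=2$, an incomplete word uses at most two letters. So for all $d\geq2$ and all incomplete $a$,
\begin{equation}
\label{gbounds}
e^{-n}\prod_jn_j^{n_j}\leq n!\,g(a)\leq\frac8{e^2}\,e^{-n}\prod_jn_j^{n_j}.
\end{equation}
We claim that, writing $aj$ for the word $a$ followed by the letter $j$,
\begin{equation}
\label{sub}
g(a)\leq\sum_{j=0}^dg(aj).
\end{equation}
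Indeed, suppose that $a$ is incomplete, and let $J$ be the set of letters $j$ such that $aj$ is incomplete. Then $J$ contains every letter of $a$, and $|J|\geq d$. Hence
$$\sum_j\frac{g(aj)}{g(a)}=\frac{n+\sum_{j\in J}b_{n_j}}{n+1}.$$
If $|J|\geq3$, then $\sum_{j\in J}b_{n_j}\geq3/e>1$. Otherwise $d=|J|=2$ and both letters of $J$ occur in $a$, so this sum equals $1$. This proves (\ref{sub}).

\begin{proof}[Proof of Lemma \ref{lem1}]
For $p,q\in\Delta_d$, maximizing in each coordinate gives
\begin{equation}
\label{var}
\kl(q\|p)=\sup_{w\in(0,\infty)^{d+1}}\Big[\sum_jq_j\ln w_j-\langle p,w\rangle+1\Big].
\end{equation}
For bounded $\phi$, the Donsker--Varadhan formula states that $\sup_Q[\E_Q\phi-\KL(Q\|P)]=\ln\E_Pe^\phi$. Together with (\ref{var}), where $w$ may be taken rational, it shows that $G$ is measurable. Since $\sum_j\ell_j\ln w_j\leq\ln\langle\ell,w\rangle$, it also gives
\begin{equation}
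\label{Psi}
e^{G}\leq\sup_w\Psi_w,\qquad\Psi_w:=\E_{h\sim P}\left[e^{m-m\langle R_D(h),w\rangle}\prod_{i=1}^m\langle\ell(h,z_i),w\rangle\right].
\end{equation}

Write $p=R_D(h)$, which depends on $h$. Put $f_j(h,z):=\ell_j(h,z)/p_j$ if $p_j>0$, and $f_j(h,z):=1$ otherwise. Then $\E_{z}f_j(h,z)=1$. For almost every sample, we have $\ell_j(h,z_i)=p_jf_j(h,z_i)$ for all $i,j$ and $P$-almost every $h$. For $I\subset[m]$, define
$$F_I:=\E_{h\sim P}\sum_{a\in\{0,\dots,d\}^I}g(a)\prod_{i\in I}f_{a_i}(h,z_i),$$
and let $F:=m!\,e^mm^{-m}F_{[m]}$. Each incomplete word omits at least one of the $d+1$ letters, so (\ref{gbounds}) gives the required bound on $\E F$. Since $g$ is invariant under permutations, repeated use of (\ref{sub}) gives
\begin{equation}
\label{cond}
F_I\leq\E\big[F_{[m]}\mid z_i,\ i\in I\big].
\end{equation}

Now fix $w$, and write $w_j=(s+u_j)/m$ with $s:=m\min_jw_j$. Then $u_j\geq0$ for all $j$, and some $u_j$ vanishes. Expanding the product in (\ref{Psi}), we get
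\begin{equation}
\label{expand}
\Psi_w=\frac{e^m}{m^m}\sum_{I\subset[m]}e^{-s}s^{m-|I|}\;\E_{h\sim P}\sum_{a\in\{0,\dots,d\}^I}\ \prod_{j=0}^d(p_ju_j)^{n_j}e^{-p_ju_j}\prod_{i\in I}f_{a_i}(h,z_i).
\end{equation}
Only incomplete words contribute. Using $t^ke^{-t}\leq k^ke^{-k}$, and then (\ref{gbounds}) and (\ref{cond}), we obtain
$$\Psi_w\leq\frac{e^m}{m^m}\sum_Ie^{-s}s^{m-|I|}\,|I|!\,F_I\leq\frac1{m!}\sum_Ie^{-s}s^{m-|I|}\,|I|!\;\E\big[F\mid z_i,\ i\in I\big].$$
Since
$$e^{-s}s^{m-n}\,n!=\int_s^\infty e^{-x}x^m\left(1-\frac sx\right)^n\left(\frac sx\right)^{m-n}dx,$$
it follows that
$$\Psi_w\leq\int_s^\infty\frac{e^{-x}x^m}{m!}\;T_{1-s/x}F\,dx\leq T^*F.$$
This proves the first assertion.

If $q_0=0$, the expression in (\ref{var}) does not decrease as $w_0$ decreases to $0$. By bounded convergence, $e^{G_0}$ is therefore at most the supremum of $\Psi_w$ over the $w$ with $w_0=0$. For such $w$ we have $s=u_0=0$, so only $I=[m]$ and $a\in[d]^m$ contribute to (\ref{expand}). Thus
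$$\Psi_w\leq F_0:=\E_{h\sim P}\sum_{a\in[d]^m}\ \prod_{j=1}^d\left(\frac{n_j}m\right)^{n_j}\prod_{i=1}^mf_{a_i}(h,z_i),$$
and $\E F_0=\xi_{d-1}(m)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}.}

We need the following $L^2$ estimate. If $f_1,\dots,f_n\geq0$ satisfy $\sum_if_i\leq\kappa$, and $\rho_1,\dots,\rho_n\in(0,1]$, then
\begin{equation}
\label{rota}
\E\Big(\sum_iT_{\rho_i}f_i\Big)^2\leq2\kappa\,\E\sum_if_i.
\end{equation}
To see this, write $\rho_i=e^{-2t_i}$ and assume that $t_1\leq\dots\leq t_n$. Let $(S_t)_{t\geq0}$ be the stationary reversible Markov process in which each example is independently resampled at rate $1$. Put
$$Y_i:=\E\big[f_i(S_0)\mid S_t,\ t\geq t_i\big]=(T_{\sqrt{\rho_i}}f_i)(S_{t_i}).$$
Then $\E[Y_i\mid S_0]=(T_{\rho_i}f_i)(S_0)$, and $\E[Y_iY_l]=\E[Y_if_l(S_0)]$ for $l\leq i$. By Jensen's inequality, the left-hand side of (\ref{rota}) is at most
$$\E\Big(\sum_iY_i\Big)^2\leq2\sum_i\E\Big[Y_i\sum_{l\leq i}f_l(S_0)\Big]\leq2\kappa\sum_i\E f_i.$$

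\begin{proof}[Proof of Lemma \ref{lem2}]
We may assume that $\E F=1$. Let $N=2^L$ be the least power of $2$ with $N\geq8\sqrt m$, so that $2(L+2)\leq12+\log_2m$. Put $\eta:=\pi/(2N)$ and $\rho_i:=\cos^2(i\eta)$ for $0\leq i<N$.

We first show that
\begin{equation}
\label{grid}
T^*F\leq(\cos\eta)^{-2m}\max_{1\leq i<N}T_{\rho_i}F\leq e^{1/25}\max_{1\leq i<N}T_{\rho_i}F.
\end{equation}
If $\rho\geq\rho_1$, a comparison of coefficients gives $T_\rho F\leq\rho_1^{-m}T_{\rho_1}F$. If $\rho\leq\rho_{N-1}$, it gives $T_\rho F\leq(1-\rho_{N-1})^{-m}T_{\rho_{N-1}}F$. Both factors equal $(\cos\eta)^{-2m}$. Otherwise $\rho$ lies between consecutive grid points $a$ and $b$ in $(0,1)$. Then $\rho=a^tb^{1-t}/Z(t)$ for some $t\in[0,1]$, where
$$Z(t):=a^tb^{1-t}+(1-a)^t(1-b)^{1-t}.$$
H\"older's inequality gives $T_\rho F\leq Z(t)^{-m}(T_aF)^t(T_bF)^{1-t}$. As $\ln Z$ is convex and vanishes at $0$ and $1$, we have $Z(t)\geq Z(1/2)^2=\cos^2\eta$. This proves the first inequality in (\ref{grid}). The second holds because $(\cos\eta)^{-2m}\leq\exp(m\tan^2\eta)$ and $\sqrt m\tan\eta\leq\tan(\pi/16)<1/5$.

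It now suffices to prove that, for every $\lambda>0$,
\begin{equation}
\label{weak}
\Pr\Big(\max_{1\leq i<N}T_{\rho_i}F>\lambda\Big)\leq\frac{2(L+2)}\lambda.
\end{equation}
Put $\kappa:=\lambda/(L+2)$ and $r_0:=F$. For $1\leq i<N$, define
$$\nu_i:=\min\Big(T_{\rho_i/\rho_{i-1}}r_{i-1},\ \kappa-\sum_{l<i}\nu_l\Big),\qquad r_i:=T_{\rho_i/\rho_{i-1}}r_{i-1}-\nu_i.$$
By induction, these functions are non-negative, $\sum_l\nu_l\leq\kappa$, and
$$T_{\rho_i}F=r_i+\sum_{l\leq i}T_{\rho_i/\rho_l}\nu_l.$$
In particular $\E\sum_l\nu_l\leq1$, so the event $\Omega:=\{\sum_l\nu_l=\kappa\}$ has probability at most $1/\kappa$. Outside $\Omega$, we have $r_i=0$ for all $i\geq1$.

Let $E$ be the part of the event in (\ref{weak}) lying outside $\Omega$. Partition it into events $E_i$ with $T_{\rho_i}F>\lambda$ on $E_i$. Then
\begin{equation}
\label{pairs}
\lambda\Pr(E)\leq\sum_{1\leq l\leq i<N}\E\big[\one_{E_i}\,T_{\rho_i/\rho_l}\nu_l\big].
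\end{equation}

Choose $s\in\{0,\dots,N-1\}$ and bisect the integer interval $[s-N,s+N)$ repeatedly. This produces $L+1$ generations of intervals $J$, of lengths $2N,N,\dots,2$, each with a left half $J^-$ and a right half $J^+$. For each pair $(l,i)$ in (\ref{pairs}), there is exactly one $J$ with $l-1\in J^-$ and $i\in J^+$. If $c$ is the least element of $J^+$, then $l\leq c\leq i$. By self-adjointness, the Cauchy--Schwarz inequality and (\ref{rota}), the pairs belonging to such a $J$ contribute
$$\E\Big[\Big(\sum_{l-1\in J^-}T_{\rho_c/\rho_l}\nu_l\Big)\Big(\sum_{i\in J^+}T_{\rho_i/\rho_c}\one_{E_i}\Big)\Big]\leq2\sqrt{\kappa\,a_Jb_J},$$
where $a_J:=\sum_{l-1\in J^-}\E\nu_l$ and $b_J:=\sum_{i\in J^+}\Pr(E_i)$. A whole generation therefore contributes at most
$$2\Big(\kappa\sum_Ja_J\sum_Jb_J\Big)^{1/2}.$$

For the first generation, this is at most $2\sqrt{\kappa\Pr(E)}$. In each of the other $L$ generations the length divides $N$, so a given index lies in a left half for exactly half of the values of $s$. The averages over $s$ of $\sum_Ja_J$ and $\sum_Jb_J$ are then at most $1/2$ and $\Pr(E)/2$. By the Cauchy--Schwarz inequality, the average contribution of the generation is at most $\sqrt{\kappa\Pr(E)}$.

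Averaging over $s$ thus gives $\lambda\Pr(E)\leq(L+2)\sqrt{\kappa\Pr(E)}$, that is, $\Pr(E)\leq1/\kappa$. Adding $\Pr(\Omega)$ yields (\ref{weak}).
\end{proof}

\section{Proof of Theorem \ref{thm2}}

With three outcomes, a deviation from the uniform distribution has an angle as well as a size. We use a model near its detection threshold, where the sample distinguishes about $m^{1/6}$ angles while the logarithms of the likelihood ratios are typically $O(\ln^2m)$ at most.

\subsection{A synchronization model.}

Let $U\subset\mathbb C$ be the group of sixth roots of unity. Let $(i_\nu,j_\nu,y_\nu)$, $1\leq\nu\leq s$, be independent and uniform on $[n]\times[n]\times U$. For $\theta\in\mathbb C$ with $|\theta|\leq1/2$, put
$$M_\theta:=\E_{x}\prod_{\nu=1}^s\Big(1+2\re\big(\bar\theta\,y_\nu\,\bar x_{i_\nu}x_{j_\nu}\big)\Big),$$
where $x$ is uniform on $U^n$. Then $M_\theta\geq0$ and $\E M_\theta=1$.

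\begin{lemma}
\label{lem3}
Let $k\geq6$ be an integer with $16k^3\leq n\leq s$, and suppose that
$$1-\frac3k\leq\alpha:=\frac{2s|\theta|^2}n\leq1-\frac1k.$$
Then $\E M_\theta^2\leq k$. If moreover $\theta'=e^{\ii\omega}\theta$ with $k^{-1/2}\leq|\omega|\leq1$, then
$$\E\sqrt{M_\theta M_{\theta'}}\leq1-2^{-25}.$$
\end{lemma}

The proof of the lemma is given in Section \ref{prooflem3}.

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $m$ be large, and set
$$B:=\lceil2^{25}\ln m\rceil,\qquad n:=\lfloor m/\ln^2m\rfloor,\qquad k:=\lfloor(n/16)^{1/3}\rfloor,\qquad K:=\lfloor\sqrt k\rfloor.$$
Define $\varphi:U\to\{0,1,2\}$ by $\varphi(e^{\ii\pi r/3}):=\lfloor r/2\rfloor$ for $0\leq r\leq5$.

We first construct an auxiliary learning problem. An example $(b,i,j,y,t)$ is uniform on $[B]\times[n]\times[n]\times U\times[m^3]$. A classifier is a pair $h=(x,g)$ with $x\in U^{[B]\times[n]}$ and $g\in U^{m^3}$, and its outcome is
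$$\varphi\big(y\,\bar x_{b,i}\,x_{b,j}\,g_t\big).$$
Since $y$ is uniform, $R_D(h)=(\frac13,\frac13,\frac13)$ for every $h$. Under the prior all coordinates are independent, those of $x$ are uniform, and $g_t=u$ with probability $(1+\re u)/6$.

If $w_0+w_1+w_2=3$, then for $u\in U$,
$$\E_{g_t}\,w_{\varphi(ug_t)}=1+2\re(\bar\theta u),\qquad\text{where}\quad\theta=\frac{1+e^{\ii\pi/3}}{12}\sum_{j=0}^2w_je^{2\pi\ii j/3}.$$
The map $w\mapsto\theta$ is an affine bijection from this plane onto $\mathbb C$. So every small $\theta$ comes from a positive vector $w$ with $w_j=1+O(|\theta|)$. Let $\Theta$ consist of the $K$ numbers with arguments $1/\sqrt k,\dots,K/\sqrt k$ and with
$$|\theta|^2=\frac{Bn}{2m}\left(1-\frac2k\right)=O\left(\frac1{\ln m}\right).$$

Let $s_b$ be the number of examples in the sample with first coordinate $b$. Call the sample \textit{regular} if its $t$-coordinates are distinct and $|s_bB/m-1|\leq1/k$ for all $b$. By Chebyshev's inequality, this fails with probability at most $1/m+B^2k^2/m\leq1/2$. For a regular sample and $\theta\in\Theta$, the prior expectation of the product of the weights $w$ of the $m$ outcomes is
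$$W_\theta:=\prod_{b=1}^BM_\theta^{(b)},$$
where $M^{(b)}_\theta$ is the function $M_\theta$ formed from the $s_b$ examples with first coordinate $b$.

Let $Q_\theta$ be the posterior whose density is that product of weights divided by $W_\theta$. By (\ref{var}),
\begin{equation}
\label{gibbs}
m\kl\big(R_S(Q_\theta)\,\|\,R_D(Q_\theta)\big)\geq m\sum_jR_S(Q_\theta)_j\ln w_j=\KL(Q_\theta\|P)+\ln W_\theta.
\end{equation}
Given $x$, the $g_t$ are independent under $Q_\theta$, and only $m$ of their laws are changed, each by a density $1+O(|\theta|)$. The chain rule gives
\begin{equation}
\label{klsmall}
\KL(Q_\theta\|P)\leq Bn\ln6+O(m|\theta|^2)=O(m/\ln m).
\end{equation}

Put $W:=\max_{\theta\in\Theta}W_\theta$ for regular samples and $W:=0$ otherwise. Condition on the $b$-coordinates and $t$-coordinates of a regular sample. The $B$ groups of examples are then independent, and Lemma \ref{lem3} applies to each of them. We have
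$$W\geq\sum_\theta W_\theta-\sum_{\theta\neq\theta'}\sqrt{W_\theta W_{\theta'}},$$
so the conditional mean of $W$ is at least $K-K^2(1-2^{-25})^B\geq K-1$. Its conditional second moment is at most $Kk^B\leq m^B$. Hence $\E W\geq(K-1)/2$ and $\E W^2\leq m^B$, which gives
$$\int_1^{m^B}\Pr(W>\lambda)\,d\lambda\geq\E W-2\geq\frac K3.$$
Consequently, there is $\lambda\in[1,m^B]$ with
$$\varepsilon:=\Pr(W>\lambda)\geq\frac{K}{3\lambda B\ln m}.$$

It remains to amplify this probability. Let $J:=\lceil\varepsilon^{-1}\ln m\rceil$. In the final learning problem, an example is a $J$-tuple of independent auxiliary examples. A classifier is a pair $(r,h)$ with $r\in[J]$, and it applies $h$ to the $r$-th entry. Under the prior, $r$ is uniform and independent of $h$.

With probability at least $1-(1-\varepsilon)^J\geq1-1/m$, one of the $J$ auxiliary samples, say the $r$-th, is regular and has $W_\theta>\lambda$ for some $\theta\in\Theta$. Let $Q$ be the product of the point mass at $r$ with the corresponding $Q_\theta$. This adds $\ln J=O(\ln^2m)$ to the divergence in (\ref{klsmall}), so $\KL(Q\|P)=O(m/\ln m)$. By (\ref{gibbs}),
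$$m\kl\big(R_S(Q)\,\|\,R_D(Q)\big)-\KL(Q\|P)\geq\ln\frac\lambda J\geq\ln\frac K{6B\ln^2m}.$$
The right-hand side equals $\frac16\ln m-\frac{10}3\ln\ln m+O(1)$, and the theorem follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem3}.}
\label{prooflem3}

\begin{proof}
Take two independent copies $x,x'$ in the definition of $M_\theta$, and put $\sigma_i:=x_i\bar x_i'$. Averaging over the sample first gives
$$\E M_\theta^2=\E\Big(1+2|\theta|^2\Big|\frac1n\sum_i\sigma_i\Big|^2\Big)^s\leq\E\exp\Big(\frac\alpha n\Big|\sum_i\sigma_i\Big|^2\Big).$$
For $v\in\mathbb C$, the variable $\re(\bar v\sigma_i)$ is symmetric, bounded by $|v|$, and of variance $|v|^2/2$. Hence
$$\E e^{\re(\bar v\sigma_i)}\leq\frac{1+\cosh|v|}2=\cosh^2\frac{|v|}2\leq e^{|v|^2/4}.$$
If $\gamma$ is an independent standard complex Gaussian variable, we conclude that
$$\E M_\theta^2\leq\E\exp\Big(2\sqrt{\alpha/n}\,\sum_i\re(\bar\gamma\sigma_i)\Big)\leq\E e^{\alpha|\gamma|^2}=\frac1{1-\alpha}\leq k.$$

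For the second assertion, we construct a statistic that separates the two laws. Let $\zeta:=\theta/|\theta|$. For distinct $a,b\in[n]$, put $A(a,b):=\sum_\nu A_\nu(a,b)$, where
$$A_\nu(a,b):=\frac n{\sqrt{2s}}\Big(\bar\zeta y_\nu\one\{(i_\nu,j_\nu)=(a,b)\}+\zeta\bar y_\nu\one\{(i_\nu,j_\nu)=(b,a)\}\Big).$$
Let $\mathcal C$ be the set of directed simple cycles $C$ on $[n]$ with $k<|C|\leq2k$, and let
$$Y:=\sum_{C\in\mathcal C}n^{-|C|/2}A_C,\qquad A_C:=\prod_{(a,b)\in C}A(a,b).$$
Reversing a cycle conjugates $A_C$, so $Y$ is real. There are $(n)_q/q$ directed cycles of length $q$, where $(n)_q:=n(n-1)\cdots(n-q+1)$. In particular,
\begin{equation}
\label{cyc}
\sum_{C\in\mathcal C}n^{-|C|}\leq1.
\end{equation}

For $|\omega|\leq1$, let $\E_\omega$ denote expectation under the law with density $M_{e^{\ii\omega}\theta}$. Replacing each $y_\nu$ by $y_\nu\bar x_{i_\nu}x_{j_\nu}$ multiplies $A(a,b)$ by $\bar x_ax_b$ and leaves every $A_C$ unchanged. We may therefore compute as if $x=(1,\dots,1)$. The triples are then independent, $(i_\nu,j_\nu)$ is uniform and independent of $y_\nu$, and $y_\nu$ and $y_\nu^2$ have means $e^{\ii\omega}\theta$ and $0$. With $\beta:=\sqrt\alpha\cos\omega\in[0,1]$, this gives
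\begin{equation}
\label{mom}
\E_\omega A_\nu(a,b)=\frac\beta{s\sqrt n},\qquad\E_\omega|A_\nu(a,b)|^2=\frac1s,\qquad\E_\omega A_\nu(a,b)\overline{A_\nu(b,a)}=0.
\end{equation}

Each $A_\nu$ is supported on at most one unordered pair. In the expansion of $A_C$, the edges must therefore carry distinct indices $\nu$, and
$$\E_\omega Y=\sum_{q=k+1}^{2k}\frac{\beta^q}q\,\frac{(n)_q\,(s)_q}{n^q\,s^q}.$$
The last fraction is at least $1/2$, and $\alpha^k\geq(1-3/k)^k\geq2^{-6}$. So $\E_0Y\geq2^{-8}$. For $k^{-1/2}\leq|\omega|\leq1$, we have $\cos^k\omega\leq e^{-k\omega^2/2}\leq3/4$, and hence
\begin{equation}
\label{means}
\E_0Y-\E_\omega Y\geq2^{-10}.
\end{equation}

We next show that $\E_\omega Y^2\leq4$ for all $|\omega|\leq1$. Suppose that $C$ and $C'$ have exactly $c$ directed edges in common. By (\ref{mom}), a term in the expansion of $A_C\overline{A_{C'}}$ can have non-zero mean only if each repeated index $\nu$ sits on the two copies of a common directed edge. Summing over the set of edges where this happens, we get
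$$\big|\E_\omega A_C\overline{A_{C'}}\big|\leq\sum_{r=0}^c\binom cr\left(\frac\beta{\sqrt n}\right)^{|C|+|C'|-2r}\leq n^{-(|C|+|C'|)/2}(n+1)^c.$$
Since $(1+1/n)^{2k}\leq4/3$, it follows that
$$\E_\omega Y^2\leq\frac43\sum_{C\in\mathcal C}n^{-|C|}\sum_{C'\in\mathcal C}n^{-|C'\setminus C|},$$
where cycles are viewed as sets of directed edges.

Fix $C$. In the inner sum, the term $C'=C$ contributes $1$, and the cycles with no directed edge in common with $C$ contribute at most $1$ by (\ref{cyc}). Any other $C'$ consists of $r\geq1$ subpaths of $C$ alternating with $r$ paths that use no directed edge of $C$. Each subpath of $C$ is determined by its endpoints, for which there are at most $(2k)^2$ choices. Each of the other paths has some length $q\leq2k$, at most $n^{q-1}$ choices of interior vertices, and weight $n^{-q}$. These cycles contribute at most $\sum_{r\geq1}(8k^3/n)^r\leq1$. Using (\ref{cyc}) again, we obtain $\E_\omega Y^2\leq4$.

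Finally, (\ref{means}) and the Cauchy--Schwarz inequality give
$$2^{-10}\leq\E\Big[Y\big(\sqrt{M_\theta}+\sqrt{M_{\theta'}}\big)\big(\sqrt{M_\theta}-\sqrt{M_{\theta'}}\big)\Big]\leq4\Big(2-2\,\E\sqrt{M_\theta M_{\theta'}}\Big)^{1/2},$$
which is the second assertion.
\end{proof}

\section{Conclusion.}

We return to the majority votes of Section \ref{sec1}. Let $L(h,z)\in[0,1]$ be the loss of the voter $h$ on the example $z$. For a pair of voters with losses $L$ and $L'$, the vector
$$\big(LL',\ (1-L)(1-L'),\ L+L'-2LL'\big)\in\Delta_2$$
records their joint error, joint success and disagreement. Let $(e_Q,s_Q,d_Q)$ be its mean when the two voters are drawn independently from $Q$ and the example is drawn from $D$. Let $(\hat e_Q,\hat s_Q,\hat d_Q)$ be the corresponding mean over the sample. Since $\KL(Q\otimes Q\,\|\,P\otimes P)=2\KL(Q\|P)$, Theorem \ref{thm1} applied to pairs of voters has the following consequence.

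\begin{theorem}
\label{thm3}
For every prior $P$, every $m\geq1$ and every $0<\delta<1$, with probability at least $1-\delta$, all posteriors $Q$ satisfy
$$\kl\big(\hat e_Q,\hat s_Q,\hat d_Q\,\|\,e_Q,s_Q,d_Q\big)\leq\frac1m\left[2\KL(Q\|P)+\ln\frac{(42+6\ln m)\,\xi(m)}\delta\right].$$
\end{theorem}

The constant $(42+6\ln m)\,\xi(m)$ has order $\sqrt m\ln m$. It replaces the constant $\xi_2(m)=\xi(m)+m$ of \cite{LAC} and \cite{GLLMR}, both in this inequality and in the bounds on the risk of the majority vote derived from it. By Maurer's estimate $\xi(m)\leq e^{1/(12m)}\sqrt{\pi m/2}+2$ \cite{MAU}, the new constant is the smaller one for all $m\geq20000$.

\begin{remark}
Theorem \ref{thm1} solves Problem \ref{prob} for each $d\geq2$ up to a factor $O(\ln m)$, and we do not know whether this factor can be replaced by a constant. For the balanced problems of Theorem \ref{thm2}, our results place the optimal coefficient of $\ln m$ between $1/6$ and $1/2$. Finally, our lower bounds concern the general inequality (\ref{pb}). They do not exclude a further improvement of Theorem \ref{thm3} that uses the product form of $Q\otimes Q$.
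\end{remark}

\end{document}
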